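\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{Convergence and Finite Length of Non-Monotone Line Searches with Unbounded Step Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the non-monotone line search framework of Grapiglia and Sachs, the step size may grow geometrically and is never capped. We give sharp conditions for the iterates of its gradient version to converge on convex problems. Summability of the relaxation terms is not enough, and in infinite dimension even the monotone method can diverge. In finite dimension, every gradient sequence that passes the monotone Armijo test on a convex function with a minimizer has finite length, whatever the step sizes and the Armijo constant.
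\end{abstract}

\section{Introduction}

Non-monotone line searches accept steps that the Armijo test would reject \cite{GLL,ZH}. Building on \cite{SS}, Grapiglia and Sachs \cite{GS} treated many such rules in one framework, where the test with constant $\rho$ is relaxed by a term $\nu_k\ge0$. They bounded the number of iterations needed to find a small gradient and proposed a Metropolis-based choice of $\nu_k$; see \cite{AG} for a later variant with an improved bound. Each of their searches starts from the last accepted step size divided by the backtracking factor $\beta$. The step sizes can therefore grow like $\beta^{-k}$. We ask whether the iterates themselves converge when the objective is convex, and how far they can travel.

The available answers need additional hypotheses. With bounded step sizes, convergence is classical \cite{BGIS} and extends to non-monotone searches \cite{FLP}. For monotone searches, analyticity of the objective can replace the bound \cite{AMA}. For monotone searches with $\rho\ge1/2$, the iterates are self-contracted and hence have finite length in $\R^n$ \cite{MP,DDDL,BD}; see \cite{GBR} for explicit bounds with constant steps at most $1/L$. Convexity and descent alone do not suffice: Bolte and Pauwels \cite{BP} showed that the gradient method with exact line search can fail to converge in the plane.

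We show that the answer depends on the rescaled terms $\omega_k=\beta^{-k}\nu_k$. In finite dimension, the iterates converge if $\sum\omega_k<\infty$ and have finite length if $\sum\sqrt{\omega_k}<\infty$. In infinite dimension, they converge weakly if $\sum\omega_k<\infty$ and $\beta+2\rho\ge1$. For nonincreasing $\{\omega_k\}$ and dimension at least two, each of these conditions is also necessary. In particular, the Metropolis-based rule can diverge for every choice of its parameters.

The main step is an extension of the length theorem for self-contracted sequences from $\rho=1/2$ to every $\rho>0$. It bounds the length of any monotone Armijo gradient sequence on a convex function in $\R^n$ by $C(n,\rho)$ times the initial distance to the solution set. We know of no earlier bound of this kind for $\rho<1/2$, even for a constant step size in $(1/L,2/L)$.

Section 2 contains the length estimates, and Section 3 the convergence results. Section 4 gives the examples showing that the conditions are sharp.

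\section{Worst-Case Length Analysis}

Let $X$ be a real Hilbert space and $f:X\to\R$ a differentiable function. We study Algorithm 1 of \cite{GS} with gradient directions.

\medskip
\noindent\textbf{Algorithm 1. (Non-monotone Gradient Method)}\\
\textbf{Step 0} Take $x_0\in X$, $\alpha_0>0$, $\beta,\rho\in(0,1)$ and $k=0$.\\
\textbf{Step 1} Let $g_k=\nabla f(x_k)$. For $l=0,1,\dots$, put $t_k=\alpha_k\beta^l$ and $\nu_k=\nu_{k,l}$, where $\nu_{k,l}\ge0$ is chosen by the user, until
\begin{equation}\label{test}
f(x_k-t_kg_k)\le f(x_k)-\rho t_k\|g_k\|^2+\nu_k .
\end{equation}
\textbf{Step 2} Put $x_{k+1}=x_k-t_kg_k$ and $\alpha_{k+1}=t_k/\beta$. Increase $k$ and return to Step 1.
\medskip

From now on $t_k$ and $\nu_k$ denote the accepted values, and
\[
\Delta_k=x_{k+1}-x_k,\qquad s_k=\|\Delta_k\|,\qquad \omega_k=\beta^{-k}\nu_k .
\]
The \emph{length} of the sequence is $\sum_k s_k$. Two assumptions will be used.
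\begin{itemize}
\item[\textbf{A1}] $f$ is convex and its set $X^*$ of minimizers is nonempty.
\item[\textbf{A2}] $\nabla f$ is $L$-Lipschitz for some $L>0$.
\end{itemize}
Under A2, every step size up to $2(1-\rho)/L$ passes (\ref{test}). Hence, as in \cite{GS},
\begin{equation}\label{steps}
\beta\min\{\alpha_0,2(1-\rho)/L\}\le t_k\le\alpha_0\beta^{-k},\qquad t_{k+1}\le t_k/\beta .
\end{equation}
The upper bounds do not need A2.

We first remove $f$ from the problem. A list $x_0,\dots,x_N$ is called a \emph{$\rho$-path with errors $e_0,\dots,e_{N-1}\ge0$} if
\begin{equation}\label{path}
\ip{\Delta_k}{x_j-x_k}\ge\rho s_k^2-e_k^2\qquad(0\le k<j\le N).
\end{equation}
Any sublist of consecutive points is again a $\rho$-path.

\begin{lemma}\label{lem:path}
Assume A1. Let $x_{k+1}=x_k-t_kg_k$, where $t_k>0$ and $\nu_k\ge0$ satisfy (\ref{test}) and $\sum\nu_k<\infty$. For every $T$ and $z\in X^*$, the list $x_0,\dots,x_T,z$ is a $\rho$-path. Its last error is zero, and the others are given by
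\begin{equation}\label{errors}
e_k^2=t_k\sum_{i\ge k}\nu_i .
\end{equation}
\end{lemma}

\begin{proof}
Let $k<T$ and let $y$ be a later point of the list. By (\ref{test}), $f(y)\le f(x_k)-\rho t_k\|g_k\|^2+\sum_{i\ge k}\nu_i$. Convexity gives
\[
\ip{\Delta_k}{y-x_k}=t_k\ip{g_k}{x_k-y}\ge t_k\bigl(f(x_k)-f(y)\bigr)\ge\rho s_k^2-e_k^2 .
\]
For the step from $x_T$ to $z$, (\ref{path}) holds because $\rho<1$.
\end{proof}

\begin{remark}
For $\rho=1/2$ and zero errors, (\ref{path}) reads $\|x_{k+1}-x_j\|\le\|x_k-x_j\|$, which is self-contractedness. For $\rho<1/2$, a step may increase the distance to later iterates and to the minimizers.
\end{remark}

In the rest of this section $X=\R^n$. We repeatedly use the packing bound: a set of diameter at most $D$ contains at most $(1+2D/r)^n$ points at mutual distances at least $r$.

Since distances to a fixed point need not decrease, we measure them from a moving point that stays well inside the convex hull of the remaining iterates. The next lemma provides such a point with bounded total movement. The hull of the remaining trajectory was already used in \cite{MP}. The recursion on hyperplane sections borrows from work on chasing nested convex bodies \cite{BBEKU,ABCGL}.

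\begin{lemma}\label{lem:centre}
There is a constant $A_n$ with the following property. Given nonempty compact convex sets $K_0\supseteq\dots\supseteq K_N$ in $\R^n$, there are points $z_k\in K_k$ such that $\sum_{k<N}\|z_{k+1}-z_k\|\le A_n\diam K_0$ and
\begin{equation}\label{central}
\psi(z_k)\ge3^{-n}\max_{K_k}\psi
\end{equation}
for every affine function $\psi$ that is nonnegative on $K_k$.
\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Divide the indices into consecutive phases as follows. Let a phase start at $a$, and put $D_a=\diam K_a$. If $D_a=0$, all remaining sets equal one point and form the last phase. Otherwise choose $p,q\in K_a$ with $\|p-q\|=D_a$. The phase consists of those $k\ge a$ for which both $p$ and $q$ lie within $D_a/4$ of $K_k$.

Let $h(x)=\ip{x-(p+q)/2}{q-p}/D_a$ and $H=\{h=0\}$. Throughout the phase,
\[
[-D_a/4,D_a/4]\subseteq h(K_k)\subseteq[-D_a/2,D_a/2].
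\]
Choose the points $z_k$ of this phase by applying the induction hypothesis to the sets $K_k\cap H$. For $x\in K_k$ there is $y\in K_k$ with $h(y)=-h(x)/2$. Then $(x+2y)/3\in K_k\cap H$, so
\[
\psi(z_k)\ge3^{-(n-1)}\psi\bigl((x+2y)/3\bigr)\ge3^{-n}\psi(x).
\]
This proves (\ref{central}). The movement within the phase, together with the jump to the next phase, is at most $(A_{n-1}+1)D_a$.

Every phase but the last supplies a point of $K_a$, namely $p$ or $q$, at distance more than $D_a/4$ from all sets of later phases. By the packing bound, for each $d>0$ at most $17^n$ of these phases have $D_a\in(d/2,d]$. Taking $d=D_0,D_0/2,\dots$, we see that the sum of $D_a$ over all phases is at most $(2\cdot17^n+1)D_0$.
\end{proof}

For a $\rho$-path, let $D$ be its diameter and $\mathcal E=\sum_ke_k^2$. Call $k$ \emph{regular} if $\rho s_k^2>2e_k^2$. In that case the unit vector $u_k=\Delta_k/s_k$ satisfies
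\begin{equation}\label{regular}
\ip{u_k}{x_j-x_k}\ge\rho s_k/2\qquad(k<j\le N).
\end{equation}
Let $s_*$ be the largest $s_k$ with $k$ regular, or zero if there is none.

\begin{lemma}\label{lem:squares}
There is $C=C(n,\rho)\ge1$ such that every $\rho$-path in $\R^n$ satisfies
\[
\sum_ks_k^2\le\tfrac18D^2+C(\mathcal E+Ds_*).
\]
\end{lemma}

\begin{proof}
Let $K_k$ be the convex hull of $x_k,\dots,x_N$. For regular $k$, the function $\psi_k(x)=\ip{u_k}{x-x_k}$ is nonnegative on $K_k$ and at least $\rho s_k/2$ on $K_{k+1}$. Put $w_k=\max_{K_k}\psi_k$, and define $M$ by
\[
2\cdot3^{-n}M-1=8(1+2A_n).
\]
A regular index is \emph{deep} if $w_k\le Ms_k$, and \emph{shallow} otherwise.

We count deep indices through the volumes of enlarged bodies, a device used for instance in \cite{LPS}. Let $\mathbb B$ be the closed unit ball and $\lambda=\rho/(2M+4)$. Take a deep $k$ and $0<r\le s_k$, and put $U=K_k+r\mathbb B$ and $p=x_k-ru_k$. On the subset $p+\lambda(U-p)$ of $U$ we have
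\[
\psi_k\le-r+\lambda(w_k+2r)\le-r+\rho s_k/2,
\]
whereas $\psi_k\ge-r+\rho s_k/2$ on $K_{k+1}+r\mathbb B$. Therefore
\[
\vol(K_{k+1}+r\mathbb B)\le(1-\lambda^n)\vol(K_k+r\mathbb B).
\]
For fixed $r$ these volumes are nonincreasing in $k$, and the first is at most $(1+D/r)^n$ times the last. So at most $n\lambda^{-n}\ln(1+D/r)$ deep indices have $s_k\ge r$. Integrating over $r\in(0,D]$ gives $\sum_{\rm deep}s_k\le2n\lambda^{-n}D$, and thus
\begin{equation}\label{deep}
\sum_{\rm deep}s_k^2\le2n\lambda^{-n}Ds_* .
\end{equation}

Next take $z_k$ from Lemma \ref{lem:centre} and set
\[
\Theta_k=\|x_{k+1}-z_k\|^2-\|x_k-z_k\|^2=s_k^2-2\ip{\Delta_k}{z_k-x_k}.
\]
For regular $k$, (\ref{central}) gives $\Theta_k\le s_k^2-2\cdot3^{-n}s_kw_k$. This is at most $s_k^2$ if $k$ is deep, and at most $-8(1+2A_n)s_k^2$ if $k$ is shallow. If $k$ is not regular, then $z_k\in K_k$ and (\ref{path}) give $\Theta_k\le s_k^2+2e_k^2\le4e_k^2/\rho$.

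Replacing $z_k$ by $z_{k+1}$ changes $\|x_{k+1}-z_k\|^2$ by at most $2D\|z_{k+1}-z_k\|$. Telescoping, we get $\sum_k\Theta_k\ge-(1+2A_n)D^2$. Consequently
\[
\sum_{\rm shallow}s_k^2\le\tfrac18D^2+\sum_{\rm deep}s_k^2+\frac{4\mathcal E}{\rho}.
\]
The indices that are not regular contribute at most $2\mathcal E/\rho$ to $\sum s_k^2$. Now (\ref{deep}) completes the proof.
\end{proof}

The diameter can in turn be bounded by the distance between the endpoints.

\begin{lemma}\label{lem:diam}
There is $\Gamma=\Gamma(n,\rho)$ such that every $\rho$-path in $\R^n$ satisfies $D\le\Gamma R$ and $\sum_ks_k^2\le\Gamma^2R^2$, where $R=(\|x_0-x_N\|^2+\mathcal E)^{1/2}$.
\end{lemma}

\begin{proof}
Translate so that $x_N=0$. By (\ref{path}) with $j=N$,
\[
\|x_{k+1}\|^2\le\|x_k\|^2+s_k^2+2e_k^2 .
\]
Given $k$, choose $b\le k$ with $\|x_b\|=\max_{i\le k}\|x_i\|$. The path $x_0,\dots,x_b$ has diameter at most $2\|x_b\|$. Summing the last inequality and applying Lemma \ref{lem:squares} to this path gives
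\[
\tfrac12\|x_b\|^2\le(C+2)R^2+2C\|x_b\|s_*,
\]
where $s_*$ now refers to the regular indices below $b$.

Put $A=2\sqrt{C+2}$, $c=1/(8C)$ and $c'=\rho c/2$. Call a regular index $i$ \emph{long} if $s_i\ge c\|x_i\|$. If $\|x_b\|>AR$, then some regular $i<b$ has $s_i\ge c\|x_b\|$. This index is long, and (\ref{regular}) with $j=N$ gives $\|x_i\|\ge\rho s_i/2\ge c'\|x_b\|$. Hence, for every $k$,
\begin{equation}\label{record}
\|x_k\|\le\max\Bigl\{AR,\ \frac1{c'}\max_{i<k,\ i\ {\rm long}}\|x_i\|\Bigr\},
\end{equation}
an empty maximum being zero.

Let $i_1<\dots<i_q$ be the long indices at which $\|x_i\|$ exceeds its value at all earlier long indices. Take $i<j$ among them, so that $0<\|x_i\|<\|x_j\|$, and put $\xi=\ip{u_i}{x_i}+\rho s_i/2$. By (\ref{regular}), $\ip{u_i}{x_j}\ge\xi$ and $0=\ip{u_i}{x_N}\ge\xi$. Therefore
\[
\frac{\ip{u_i}{x_j}}{\|x_j\|}\ge\frac{\xi}{\|x_j\|}\ge\frac{\xi}{\|x_i\|}\ge\frac{\ip{u_i}{x_i}}{\|x_i\|}+c'.
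\]
The unit vectors $x_{i_m}/\|x_{i_m}\|$ are thus at mutual distances at least $c'$, so $q\le Q:=(1+4/c')^n$. By (\ref{record}) and induction, $\|x_{i_m}\|\le AR(c')^{1-m}$. One more use of (\ref{record}) gives $\|x_k\|\le AR(c')^{-Q}$ for all $k$, which bounds $D$. The bound on $\sum s_k^2$ follows from Lemma \ref{lem:squares} and $s_*\le D$.
\end{proof}

We now pass from squares to the length. The idea is that a distant future point forces the path to be almost monotone, locally, in the direction of that point. This lets us control one new direction at a time. An induction on the dimension also underlies the length theorem of \cite{ST} for self-contracted curves in normed spaces.

\begin{theorem}\label{thm:geom}
There is $C=C(n,\rho)$ such that every $\rho$-path in $\R^n$ satisfies
\[
\sum_ks_k\le C\Bigl(\|x_0-x_N\|+\sum_ke_k\Bigr).
\]
\end{theorem}

\begin{proof}
For the points $\tilde x_k=(x_k,\sqrt2\sum_{i<k}e_i)\in\R^{n+1}$ and $j>k$, we have
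\[
\ip{\tilde x_{k+1}-\tilde x_k}{\tilde x_j-\tilde x_k}\ge\rho s_k^2+e_k^2\ge\tfrac\rho2\|\tilde x_{k+1}-\tilde x_k\|^2 .
\]
After changing $n$ and $\rho$, we may therefore assume that all errors vanish. Lemma \ref{lem:diam} then gives
\begin{equation}\label{turning}
\diam\{x_a,\dots,x_b\}\le\Gamma\|x_a-x_b\|\qquad(a\le b).
\end{equation}

For a subspace $E$ with orthogonal projection $P$, write
\[
\ell(a,b)=\sum_{a\le k<b}s_k,\qquad\ell_E(a,b)=\sum_{a\le k<b}\|P\Delta_k\|.
\]
We claim that for $m=0,\dots,n$ there is $C_m=C_m(n,\rho)\ge1$ such that
\begin{equation}\label{claim}
\ell(0,N)\le C_m\bigl(D+\ell_E(0,N)\bigr)
\end{equation}
for every $\rho$-path without errors and every $E$ of codimension $m$. The case $m=n$, with (\ref{turning}), is the theorem. The case $m=0$ is trivial. Let $m\ge1$ and assume the claim for $m-1$.

\emph{Step 1: a potential.} With $P^\perp=I-P$, define
\[
\Psi(a)=\max_{a\le i\le j\le N}\bigl\{\|P^\perp(x_j-x_i)\|-\ell_E(a,j)\bigr\}.
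\]
Then $0\le\Psi\le D$, $\Psi(N)=0$, and $\Psi(b)\le\Psi(a)+\ell_E(a,b)$ for $a\le b$. Moreover,
\begin{equation}\label{chord}
\|x_j-x_i\|\le\Psi(a)+2\ell_E(a,j)\qquad(a\le i\le j).
\end{equation}
Fix $a<N$ and put $r=\Psi(a)$. Let $b$ be the first index after $a$ with $\Psi(b)\le r/2$ or $\ell_E(a,b)\ge r$. In either case
\[
G:=\Psi(a)-\Psi(b)+2\ell_E(a,b)\ge\max\{r/2,\ \ell_E(a,b)\}.
\]
We shall find $C'$, depending only on $n,\rho,m$, such that
\begin{equation}\label{phase}
\ell(a,b)\le C'r+2\ell_E(a,b).
\end{equation}
This gives $\ell(a,b)\le(2C'+2)G$. Starting at $a=0$, restarting at $b$ and summing, we obtain (\ref{claim}) with $C_m=4C'+4$.

\emph{Step 2: blocks.} By (\ref{chord}), $s_{b-1}\le r+2\ell_E(a,b)$. It remains to bound $\ell(a,b-1)$ by a multiple of $r$, and we may assume $b-1>a$. Then
\[
\Psi(b-1)>r/2,\qquad \ell_E(a,b-1)<r.
\]
In particular $r>0$, and by (\ref{chord}) the points $x_a,\dots,x_{b-1}$ have diameter at most $3r$.

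Let $\varepsilon=1/(16C_{m-1})$. Split these points into consecutive blocks, opening a new block at the first point farther than $\varepsilon r$ from the first point of the current block. By (\ref{turning}), the first points of distinct blocks are at least $\varepsilon r/\Gamma$ apart. There are thus at most $Q=(1+6\Gamma/\varepsilon)^n$ blocks, and each step between two blocks has length at most $3r$.

\emph{Step 3: the length of one block.} Let the block be $x_{a'},\dots,x_{b'}$ and put $y=x_{a'}$. Since $\Psi(b-1)>r/2$, there are $b-1\le i\le j$ with
\[
\|P^\perp(x_j-x_i)\|>r/2+\Lambda,\qquad\text{where }\Lambda=\ell_E(b-1,j).
\]
Hence one of the points $z\in\{x_i,x_j\}$ satisfies
\[
h:=\|P^\perp(z-y)\|>r/4+\Lambda/2,\qquad\|P(z-y)\|\le r+\Lambda\le4h .
\]
Put $v=P^\perp(z-y)/h$. For $a'\le k<b'$, the point $z$ comes after $x_k$ in the path, so
\[
0\le\ip{\Delta_k}{z-x_k}\le h\ip{\Delta_k}{v}+4h\|P\Delta_k\|+\varepsilon rs_k .
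\]
As $r<4h$, it follows that
\[
|\ip{\Delta_k}{v}|\le\ip{\Delta_k}{v}+8\|P\Delta_k\|+8\varepsilon s_k .
\]
The first terms on the right sum to $\ip{x_{b'}-y}{v}\le\varepsilon r$. For the subspace $E'=E+\R v$, which has codimension $m-1$, we obtain
\[
\ell_{E'}(a',b')\le\varepsilon r+9\ell_E(a',b')+8\varepsilon\,\ell(a',b').
\]
The block has diameter at most $2\varepsilon r$, and $\ell_E(a',b')<r$. By the induction hypothesis,
\[
\ell(a',b')\le C_{m-1}(3\varepsilon+9)r+\tfrac12\ell(a',b').
\]
Thus $\ell(a',b')\le20C_{m-1}r$, and (\ref{phase}) holds with $C'=1+Q(20C_{m-1}+3)$.
\end{proof}

We can now return to gradient sequences. The next theorem requires neither A2 nor any bound on the step sizes.

\begin{theorem}\label{thm:main}
Let $X=\R^n$, and let $\{x_k\}$ and $\{e_k\}$ be as in Lemma \ref{lem:path}. With $d_0=\dist(x_0,X^*)$ and a constant $C=C(n,\rho)$,
\[
\sum_{k=0}^\infty s_k^2\le C\Bigl(d_0^2+\sum_{k=0}^\infty e_k^2\Bigr),\qquad
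\sum_{k=0}^\infty s_k\le C\Bigl(d_0+\sum_{k=0}^\infty e_k\Bigr).
\]
In particular, if $\nu_k=0$ for all $k$, the length is at most $Cd_0$.
\end{theorem}

\begin{proof}
Let $z$ be the minimizer nearest to $x_0$. Apply Lemma \ref{lem:diam} and Theorem \ref{thm:geom} to the list $x_0,\dots,x_T,z$, and let $T\to\infty$.
\end{proof}

\begin{remark}
The last assertion covers Wolfe and Goldstein searches, which include the Armijo test. Under A2 it also covers every constant step size $t\in(0,2/L)$, with $\rho=1-Lt/2$.
\end{remark}

\begin{corollary}\label{cor:alg}
Let $X=\R^n$ and assume A1. The iterates of Algorithm 1 satisfy
\[
\sum_ks_k^2\le C\Bigl(d_0^2+\frac{\alpha_0}{1-\beta}\sum_k\omega_k\Bigr),\qquad
\sum_ks_k\le C\Bigl(d_0+\frac{\sqrt{\alpha_0}}{1-\sqrt\beta}\sum_k\sqrt{\omega_k}\Bigr).
\]
\end{corollary}

\begin{proof}
We may assume $\sum\omega_k<\infty$. By (\ref{steps}) and (\ref{errors}), $e_k^2\le\alpha_0\sum_{i\ge k}\beta^{i-k}\omega_i$. Hence also $e_k\le\sqrt{\alpha_0}\sum_{i\ge k}\beta^{(i-k)/2}\sqrt{\omega_i}$. Sum over $k$ and use Theorem \ref{thm:main}.
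\end{proof}

\section{Global Convergence of the Iterates}

In finite dimension, the estimates above yield convergence for all $\beta$ and $\rho$. Write $F_k=f(x_k)-\min f$. By convexity, every $z\in X^*$ satisfies
\begin{equation}\label{fejer}
\|x_{k+1}-z\|^2\le\|x_k-z\|^2-2t_kF_k+s_k^2 .
\end{equation}

\begin{theorem}\label{thm:finite}
Let $X=\R^n$ and assume A1 and A2. If $\sum\omega_k<\infty$, the iterates of Algorithm 1 converge to a minimizer of $f$.
\end{theorem}

\begin{proof}
Corollary \ref{cor:alg} gives $\sum s_k^2<\infty$. The rest is the usual quasi-Fej\'er argument \cite{BGIS}. By (\ref{fejer}), $\|x_k-z\|$ converges for every $z\in X^*$, and $\sum t_kF_k<\infty$. By (\ref{steps}), $F_k\to0$. The bounded sequence $\{x_k\}$ thus has a cluster point $z\in X^*$, and for this point the limit of $\|x_k-z\|$ is zero.
\end{proof}

Theorem \ref{thm:geom} also applies to some rules whose relaxation terms have no prescribed rate of decay. The rule of Zhang and Hager \cite{ZH} has the form
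\begin{equation}\label{zh}
\nu_{k,l}=R_k-f(x_k),\qquad R_{k+1}=\lambda_kR_k+(1-\lambda_k)f(x_{k+1}),
\end{equation}
with $R_0=f(x_0)$ and $\lambda_k\in[0,1)$. The version tested in \cite{GS} has $\lambda_k\to0$.

\begin{corollary}
Let $X=\R^n$ and assume A1 and A2. Under the rule (\ref{zh}) with $\lambda_k\to0$, the iterates of Algorithm 1 have finite length and converge to a minimizer.
\end{corollary}

\begin{proof}
Let $C\ge1$ be a constant of Theorem \ref{thm:geom} for $\rho/2$, and put $\delta=1/(4C)$. Choose $k_0$ such that $\lambda_k\le\beta\delta^2$ for $k\ge k_0$. For $j>k$, (\ref{test}) and (\ref{zh}) give
\[
f(x_j)\le R_j\le R_{k+1}\le f(x_k)+\nu_k-(1-\lambda_k)\rho t_k\|g_k\|^2 .
\]
As in Lemma \ref{lem:path}, the list $x_{k_0},\dots,x_T,z$ with $z\in X^*$ is therefore a $\rho/2$-path, with errors $e_k=(t_k\nu_k)^{1/2}$ for $k<T$ and last error zero. By convexity,
\[
\nu_{k+1}=\lambda_k\bigl(\nu_k+f(x_k)-f(x_{k+1})\bigr)\le\lambda_k(\nu_k+s_k^2/t_k).
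\]
Since $t_{k+1}\le t_k/\beta$, we get $e_{k+1}\le\delta(e_k+s_k)$. With sums over $k_0\le k<T$, this implies $\sum e_k\le2e_{k_0}+2\delta\sum s_k$. Theorem \ref{thm:geom} now gives $\sum s_k\le2C(\|x_{k_0}-z\|+2e_{k_0})$ for all $T$. Convergence to a minimizer follows as in Theorem \ref{thm:finite}.
\end{proof}

In infinite dimension we need a relation between $\beta$ and $\rho$. The proof combines the growth limit on $t_k$ with a Lyapunov function of the type used in \cite{MM}.

\begin{theorem}\label{thm:hilbert}
Assume A1 and A2. If $\beta+2\rho\ge1$ and $\sum\omega_k<\infty$, the iterates of Algorithm 1 converge weakly to a minimizer of $f$.
\end{theorem}

\begin{proof}
For $z\in X^*$ and $k\ge1$, put $V_k(z)=\|x_k-z\|^2+t_{k-1}F_k/\rho$. The test (\ref{test}) says that $\rho s_k^2\le t_k(F_k-F_{k+1}+\nu_k)$. Insert this in (\ref{fejer}) and use $(1-2\rho)t_k\le\beta t_k\le t_{k-1}$ to get
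\[
V_{k+1}(z)\le\|x_k-z\|^2+\frac{(1-2\rho)t_kF_k+t_k\nu_k}{\rho}\le V_k(z)+\frac{\alpha_0\omega_k}{\rho}.
\]
So $V_k(z)$ converges and $\{x_k\}$ is bounded. Summing (\ref{test}) and using (\ref{steps}) gives $g_k\to0$, whence $F_k\le\|g_k\|\|x_k-z\|\to0$. All weak cluster points are therefore minimizers. If $z$ and $z'$ are two of them, then $V_k(z)-V_k(z')$ converges, and hence so does $\ip{x_k}{z-z'}$. Its limit equals both $\ip{z}{z-z'}$ and $\ip{z'}{z-z'}$, so $z=z'$.
\end{proof}

\section{Sharpness and the Metropolis-Based Rule}

In each example below, the first trial step is accepted at every iteration. Accordingly, we put $t_k=\alpha_0\beta^{-k}$ throughout the constructions. The first two examples use a lower bound on the relaxation terms.

\begin{itemize}
\item[\textbf{A3}] There is a positive nonincreasing sequence $\{\bar\omega_k\}$, independent of $f$ and $x_0$, such that $\nu_{k,0}\ge\beta^k\bar\omega_k$ whenever $f(x_k-\alpha_kg_k)\le f(x_k)$.
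\end{itemize}

\begin{theorem}\label{thm:examples}
Fix $\alpha_0,\beta,\rho$ and a rule satisfying A3.
\begin{itemize}
\item[(a)] There are $f:\R\to\R$ satisfying A1 and A2 and a starting point such that Algorithm 1 generates $x_k=(-1)^kr_k$ with $r_k\ge(\alpha_0\bar\omega_k/20)^{1/2}$.
\item[(b)] If $\sum\bar\omega_k=\infty$, there are $f:\R^2\to\R$ satisfying A1 and A2 and a starting point such that $\|x_k\|\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Define
\[
r_k=(1+\beta^k)(\alpha_0\bar\omega_k/20)^{1/2},\qquad\gamma_k=(r_k+r_{k+1})/t_k .
\]
Then
\[
r_k-r_{k+1}\ge\tfrac12(1-\beta)\beta^kr_k,\qquad\gamma_{k+1}\le\beta\gamma_k,\qquad\gamma_k\le2\beta^kr_k/\alpha_0 .
\]
Let $\varphi$ be the even function with $\varphi(0)=0$ whose derivative vanishes on $[0,\lim r_k]$, equals $\gamma_k$ at $r_k$, is affine on each $[r_{k+1},r_k]$, and is constant on $[r_0,\infty)$. This derivative is continuous, and its slopes lie between $0$ and $4/((1-\beta)\alpha_0)$. So $f=\varphi$ satisfies A1 and A2.

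The points $x_k=(-1)^kr_k$ satisfy
\begin{equation}\label{three}
x_{k+1}=x_k-t_k\nabla f(x_k),\qquad f(x_{k+1})\le f(x_k),\qquad s_k^2\le5r_k^2 .
\end{equation}
These relations and A3 give $\rho t_k\|g_k\|^2\le5r_k^2/t_k\le\beta^k\bar\omega_k\le\nu_{k,0}$. Thus (\ref{test}) holds at each first trial, and Algorithm 1 generates $\{x_k\}$.

(b) We add a slow drift to this oscillation. Let $\varepsilon=(1-\beta)/4$ and
\[
a_0=r_0,\qquad a_{k+1}=a_k+\varepsilon r_k^2/a_k,\qquad\delta_k=(a_{k+1}-a_k)/t_k .
\]
Since $a_{k+1}^2\ge a_k^2+2\varepsilon r_k^2$, we have $a_k\to\infty$. Also $a_{k+1}-a_k\le\varepsilon r_k$, and $\delta_k$ decreases to zero.

Let $\chi'$ equal $-\delta_k$ at $a_k$, be affine on each $[a_k,a_{k+1}]$, and be constant on $(-\infty,a_0]$. Its slopes lie in $[0,1/\alpha_0]$. The function $\chi(a)=-\int_a^\infty\chi'$ is finite, convex and decreasing, with
\[
\chi(a_k)\le\sum_{i\ge k}\frac{(a_{i+1}-a_i)^2}{t_i}\le\frac{\varepsilon^2r_k^2}{(1-\beta)t_k}.
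\]
The function $\tilde f(a,y)=\chi(a)+\varphi(y)$ and the points $x_k=(a_k,(-1)^kr_k)$ satisfy (\ref{three}). However, $\tilde f$ does not attain its infimum $0$. We modify it without changing its values or gradients at the $x_k$.

The definition of $\varphi'$ and $\gamma_{k+1}\le\beta\gamma_k$ give $\varphi(r_k)\le\frac12(1+\beta)\gamma_kr_k$. Hence, at $g_k=\nabla\tilde f(x_k)$, the convex conjugate satisfies
\[
\tilde f^*(g_k)=\gamma_kr_k-\varphi(r_k)-\delta_ka_k-\chi(a_k)
\ge(1-\beta)\Bigl(\frac12-\frac14-\frac1{16}\Bigr)\frac{r_k^2}{t_k}.
\]
Since $\|g_k\|^2\le5r_k^2/(\alpha_0t_k)$, we can choose $\tau>0$ so small that $\tilde f^*(g_k)\ge\frac\tau2\|g_k\|^2$ for all $k$ and $\nabla\tilde f$ is $1/\tau$-Lipschitz. Then
\[
H=\max\bigl\{\tilde f^*,\tfrac\tau2\|\cdot\|^2\bigr\}
\]
is proper, closed and $\tau$-strongly convex. So $f=H^*$ is convex and satisfies A2. From $H\ge0=H(0)$ we get $\nabla f(0)=0$, which gives A1.

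Finally, $H\ge\tilde f^*$ with equality at $g_k$. Therefore $x_k\in\partial\tilde f^*(g_k)\subseteq\partial H(g_k)$, so that $\nabla f(x_k)=g_k$ and $f(x_k)=\tilde f(x_k)$. Thus (\ref{three}) holds for $f$, and Algorithm 1 generates $\{x_k\}$.
\end{proof}

The Metropolis-based rule of \cite{GS}, with parameters $\sigma,\theta>0$, is
\[
\nu_{k,l}=\sigma(k+1)^{-\max\{\theta,\ f(x_k-\alpha_k\beta^lg_k)-f(x_k)\}}.
\]
For $\theta>1$ its terms are summable, and it finds a gradient of norm at most $\epsilon$ in $\mathcal O(\epsilon^{-2})$ iterations \cite{GS}. This does not ensure convergence of the iterates.

\begin{corollary}
For every choice of $\sigma,\theta,\alpha_0,\beta,\rho$, there are problems satisfying A1 and A2 on which the Metropolis-based rule generates a bounded divergent sequence in $\R$, or a sequence in $\R^2$ with $\|x_k\|\to\infty$.
\end{corollary}

\begin{proof}
A3 holds with the constant sequence $\bar\omega_k=\inf_j\sigma\beta^{-j}(j+1)^{-\theta}>0$. Apply Theorem \ref{thm:examples}.
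\end{proof}

The last example works for every choice of the relaxation terms, including $\nu_{k,l}=0$. It places the iterates on orthogonal axes and realizes the gradients by a smoothed support function. We take this device from Ma and Chen \cite{MC}, who use it for predetermined step sizes.

\begin{theorem}\label{thm:infinite}
Let $\dim X=\infty$, $\alpha_0>0$ and $\beta+2\rho<1$. There are $f$ satisfying A1 and A2, a starting point and $\lambda>1$ such that, for any $\nu_{k,l}\ge0$, Algorithm 1 generates iterates with $\|x_k\|=\lambda^k$.
\end{theorem}

\begin{proof}
Choose $\lambda>1$ with $\zeta:=\beta\lambda^2+\rho(1+\lambda^2)<1$, and an orthonormal sequence $\{v_k\}$. Put
\[
x_k=\lambda^kv_k,\qquad g_k=(x_k-x_{k+1})/t_k,\qquad\Phi_k=\lambda^{2k}/t_k .
\]
Let $K$ be the closed convex hull of $0,g_0,g_1,\dots$. For $0<\tau<\alpha_0$ define
\[
f(x)=\max_{g\in K}\bigl\{\ip gx-\tfrac\tau2\|g\|^2\bigr\}.
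\]
This function is convex, $f\ge0=f(0)$, and $\nabla f(x)$ is the projection of $x/\tau$ onto $K$. So A1 and A2 hold.

We have $\nabla f(x_k)=g_k$ if and only if $g_k$ maximizes $\ip{y_k}{\cdot}$ over $K$, where
\[
y_k=x_k-\tau g_k=(1-\tau/t_k)x_k+(\tau/t_k)x_{k+1}.
\]
Now $\ip{y_k}{g_j}\le0$ for $j\notin\{k,k+1\}$, while
\[
\ip{y_k}{g_k}=\bigl(1-(1+\lambda^2)\tau/t_k\bigr)\Phi_k,\qquad\ip{y_k}{g_{k+1}}=\beta\lambda^2(\tau/t_k)\Phi_k .
\]
As $t_k\ge\alpha_0$, a sufficiently small $\tau$ gives, for all $k$, both $\nabla f(x_k)=g_k$ and
\[
\zeta\Phi_k\le f(x_k)=\Bigl(1-\frac{(1+\lambda^2)\tau}{2t_k}\Bigr)\Phi_k\le\Phi_k .
\]
Since $\Phi_{k+1}=\beta\lambda^2\Phi_k$ and $t_k\|g_k\|^2=(1+\lambda^2)\Phi_k$, it follows that
\[
f(x_{k+1})+\rho t_k\|g_k\|^2\le\zeta\Phi_k\le f(x_k).
\]
Every first trial is therefore accepted.
\end{proof}

\begin{remark}\label{rem:exp}
Restricting this function to the span of $v_0,\dots,v_{n-1}$ preserves the first $n-1$ steps. Hence, for each $\rho<1/2$, the constant in Theorem \ref{thm:main} must grow at least exponentially with $n$.
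\end{remark}

The results combine into the following characterization.

\begin{corollary}
Fix $\alpha_0,\beta,\rho$ and a nonincreasing sequence $\omega_k\ge0$, and run Algorithm 1 with $\nu_{k,l}=\beta^k\omega_k$. Let ``always'' mean for every $x_0$ and every $f$ satisfying A1 and A2.
\begin{itemize}
\item[(a)] If $1\le\dim X<\infty$, the iterates always have finite length if and only if $\sum\sqrt{\omega_k}<\infty$.
\item[(b)] If $2\le\dim X<\infty$, they always converge if and only if $\sum\omega_k<\infty$.
\item[(c)] If $\dim X=\infty$, they always converge weakly if and only if $\sum\omega_k<\infty$ and $\beta+2\rho\ge1$.
\end{itemize}
\end{corollary}

\begin{proof}
Sufficiency follows from Corollary \ref{cor:alg} and Theorems \ref{thm:finite} and \ref{thm:hilbert}. If one of the series diverges, all $\omega_k$ are positive and A3 holds with $\bar\omega_k=\omega_k$. The examples of Theorem \ref{thm:examples} extend to $X$ by composition with an orthogonal projection. Together with Theorem \ref{thm:infinite}, they prove necessity, because weakly convergent sequences are bounded.
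\end{proof}

\section{Conclusion}

For the gradient version of the framework in \cite{GS}, convergence of the iterates on convex problems is governed by $\beta^{-k}\nu_k$. Because the step sizes can grow geometrically, polynomial decay of the relaxation terms gives no guarantee. In finite dimension the monotone Armijo test alone forces finite length, while in infinite dimension the monotone method always converges weakly exactly when $\beta+2\rho\ge1$.

Two questions remain open. Our constant $C(n,\rho)$ is far larger than the exponential lower bound of Remark \ref{rem:exp}, and we have not determined its true growth. We also do not know whether the iterates always converge in $\R^n$ when Algorithm 1 uses the max-type rule of \cite{GLL}.

\end{document}
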